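# Order Convergence of Resolvents of Maximal Monotone Operators under a Comparison Principle

Claude

*Autonomous unpublished manuscript*

We consider a maximal monotone operator with a zero in a reflexive Banach space, and its resolvents relative to a finite, totally convex Legendre function which is bounded on bounded sets. We prove that if the resolvent equation obeys the comparison principle with respect to a closed generating cone, then the resolvents satisfy a sharp maximal inequality and converge in order to the Bregman projection onto the zero set. No linearity, homogeneity or lattice structure is needed. Under this principle we obtain almost everywhere convergence in $L^p$, $1<p<\infty$, quasi-everywhere convergence in Sobolev spaces, and bilateral almost uniform convergence in noncommutative $L^2$. The proofs rest on a length estimate for perturbed resolvent curves, which requires no order assumption.

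*Keywords:* Bregman projection, comparison principle, individual ergodic theorem, maximal inequality, monotone operator, resolvent

*2020 Mathematics Subject Classification:* Primary 47H05; Secondary 47H07, 47H25, 46B40

## 1. Introduction

Throughout, $X$ is a real reflexive Banach space with dual $X^*$, and $A:X\to2^{X^*}$ is a maximal monotone operator with $A^{-1}(0)\neq\emptyset$. The function $f:X\to\mathbb R$ is Legendre, totally convex and bounded on bounded sets, and
$$D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$$
is its Bregman distance. Given $x\in X$ and $\lambda>0$, the resolvent $x_\lambda=\operatorname{Res}^f_{\lambda A}(x)$ is the solution of
$$\nabla f(x_\lambda)+\lambda Ax_\lambda\ni\nabla f(x).\tag{1}$$
Butnariu, Reich and Sabach [9] proved that, as $\lambda\to+\infty$, the net $\{x_\lambda\}$ converges strongly to the Bregman projection $z$ of $x$ onto $A^{-1}(0)$. Earlier results of this kind are due to Bruck [7] and Kido [15], and to Reich [21] for accretive operators.

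In applications the elements of $X$ are usually functions or operators. One would then like to know whether the values of $x_\lambda$ converge, and whether the whole net has a majorant in $X$. These are questions of ergodic theory. If $X=L^2$, $f=\frac12\|\cdot\|^2$ and $A=I-T$ with $T$ a linear contraction, then $x_\lambda$ is an Abel mean of the orbit of $x$, and strong convergence is the mean ergodic theorem. For positive $T$, almost everywhere convergence and the maximal inequality follow from Akcoglu's theorem [1]. For the linear noncommutative theory, see [12] and [26].

Much less is known for nonlinear operators. Krengel [16] showed that the Cesàro means of an order preserving mapping which is nonexpansive in every $L^p$ need not converge almost everywhere. Lin and Wittmann [17, 24] obtained positive results for other averages under further assumptions, such as positive homogeneity and nonexpansiveness in $L^\infty$. Andô and Amemiya [3] treated best approximations in $L^p$ relative to a monotone sequence of $\sigma$-algebras. The problem of finding classes of nonlinear operators which admit an individual ergodic theorem is raised again in [25].

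We show that, for the resolvents (1), the comparison principle suffices. Let $X$ be ordered by any closed convex cone $K$ with $X=K-K$, and suppose that the solution of (1) depends monotonically on the right-hand side. Theorem 3.2 then provides $m\in X$, $e\in K$ and numbers $\varepsilon(\lambda)\to0$ such that
$$x_\lambda\le m\quad(\lambda>0),\qquad D_f(m,x)\le D_f(z,x),$$
and
$$-\varepsilon(\lambda)e\le x_\lambda-z\le\varepsilon(\lambda)e\quad(\lambda\ge1).$$
The proof in [9] is based on the inequality $D_f(x_\lambda,x)\le D_f(z,x)$. Thus the same inequality, with the same constant, holds for a majorant of the entire net. In $L^2$ the theorem contains the Abel form of Akcoglu's theorem. For $p\ne2$ it is a different statement, since our operators map $L^p$ into its dual.

The main step, Theorem 3.1, involves no order. The curve $\lambda\mapsto x_\lambda$ may have infinite length. We prove that the right-hand side of (1) can be perturbed, by at most $\delta$ and differently for each $\lambda$, so that the solutions, or weak limits of them, trace a curve which ends at $z$ and has length at most $D_f(z,x)/\delta$. The perturbations may also be confined to any bounded closed convex set containing $0$, provided that length is measured by its support function.

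The scheme which produces this curve is borrowed from the time discretization of dry friction and other rate-independent systems [18]. The idea of splitting a family into a part of bounded variation and a uniformly small part comes from the work of Pisier and Xu on martingales [20]; see also [19].

Section 2 collects the preliminaries, and Section 3 contains the two main theorems. In Section 4 we apply them in Lebesgue, Sobolev and noncommutative spaces. In Section 5 we replace the comparison principle by stability under bounded perturbations.

## 2. Preliminaries

### 2.1. Some facts about Bregman distances.

The assumptions on $X$, $A$ and $f$ made at the beginning of the paper remain in force throughout. We refer to [4] for Legendre functions, and use only the following consequences of these assumptions. The function $f$ is continuous, strictly convex and Gâteaux differentiable. Its gradient is bounded on bounded sets. Finally, $D_f(u_n,v)\to0$ implies $u_n\to v$, which is the meaning of total convexity. The function $\frac1p\|\cdot\|^p$, $1<p<\infty$, satisfies our assumptions in every smooth, uniformly convex space [4, 8].

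We fix $x\in X$ and put
$$\xi=\nabla f(x),\qquad F=D_f(\cdot,x),\qquad\text{so that}\quad\nabla F=\nabla f-\xi .$$
By total convexity, $F$ has a positive infimum on the sphere $\|u-x\|=1$. Since $F$ is convex and $F(x)=0$, its sublevel sets are bounded, hence weakly compact. Consequently, $F$ has a unique minimizer $\operatorname{proj}^f_C(x)$ on each nonempty closed convex set $C$.

The following lemma isolates the argument of Claims 3 and 4 in the proof of [9, Theorem 3.1].

**Lemma 2.1.** *Let $C$ be nonempty, closed and convex, and let $y=\operatorname{proj}^f_C(x)$. If $\limsup_nF(u_n)\le F(y)$ and every weak subsequential limit of $\{u_n\}$ belongs to $C$, then $u_n\to y$ strongly.*

**Proof.** The sequence is bounded. By weak lower semicontinuity, each of its weak subsequential limits minimizes $F$ on $C$. Hence $u_n\rightharpoonup y$ and $F(u_n)\to F(y)$. Therefore
$$D_f(u_n,y)=F(u_n)-F(y)-\langle\nabla F(y),u_n-y\rangle\to0,$$
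and total convexity applies. $\square$

### 2.2. Some facts about resolvents.

The sets $A^{-1}(0)$ and $\operatorname{cl}(\operatorname{dom}A)$ are closed and convex (see [23] for the latter). By maximality, if $a_n\in Au_n$, $u_n\rightharpoonup u$ and $a_n\to0$, then $0\in Au$. We set
$$z=x_\infty=\operatorname{proj}^f_{A^{-1}(0)}(x),\qquad x_0=\operatorname{proj}^f_{\operatorname{cl}(\operatorname{dom}A)}(x).$$

**Lemma 2.2.** *If $G:X\to\mathbb R$ is convex and continuous and has bounded sublevel sets, then $\partial G+\lambda A$ has a zero for each $\lambda>0$.*

**Proof.** We use two results of Rockafellar [22], valid in reflexive spaces. First, the sum of two maximal monotone operators is maximal if one of them is everywhere defined. Thus $B=\partial G+\lambda A$ is maximal monotone. Second, a maximal monotone operator $B$ has a zero if, for some fixed $y$, we have $\langle b,u-y\rangle\ge0$ whenever $b\in Bu$ and $\|u\|$ is large. This holds with $y=z$, because $\langle b,u-z\rangle\ge G(u)-G(z)$. $\square$

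We denote the protoresolvent by
$$R_\lambda=(\nabla f+\lambda A)^{-1}.$$
It is at most single-valued because $\nabla f$ is strictly monotone, and $\operatorname{Res}^f_{\lambda A}=R_\lambda\circ\nabla f$ (cf. [5]). By Lemma 2.2 with $G=F$, the point $x_\lambda=R_\lambda\xi$ exists, and $-\lambda^{-1}\nabla F(x_\lambda)\in Ax_\lambda$. For $b\in Ay$, convexity and monotonicity give
$$F(x_\lambda)\le F(y)+\langle\nabla F(x_\lambda),x_\lambda-y\rangle\le F(y)+\lambda\langle b,y-x_\lambda\rangle .$$
Taking first $(y,b)=(z,0)$, which shows that $\{x_\lambda\}$ is bounded, and then $y$ close to $x_0$, we obtain
$$F(x_\lambda)\le F(z)\quad(\lambda>0),\qquad\limsup_{\lambda\to0}F(x_\lambda)\le F(x_0).\tag{2}$$
In particular, $x_\lambda\to x_0$ as $\lambda\to0$, by Lemma 2.1.

### 2.3. The comparison principle.

Let $K\subset X$ be a closed convex cone. We write $u\le v$ if $v-u\in K$, and we order $X^*$ by the dual cone
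$$K^*=\{\sigma\in X^*\mid\langle\sigma,u\rangle\ge0\text{ for all }u\in K\}.$$
The cone $K$ is *generating* if $X=K-K$. In this case, by the Krein–Šmulian theorem (see [2, Chapter 2]), there is a constant $\kappa>0$ such that each $u\in X$ has a majorant $e\in K$ with $\|e\|\le\kappa\|u\|$.

We say that the *comparison principle holds at $x$ for $K$* if
$$R_\lambda(\xi+K^*)\subset x_\lambda+K\quad\text{for all }\lambda>0.\tag{3}$$
In words, every supersolution of (1) lies above the solution. If all the $R_\lambda$ are order preserving, then (3) holds for both $K$ and $-K$.

When $X$ is a vector lattice, there is a familiar sufficient condition. The operator $A$ is called *T-monotone* (cf. [6]) if
$$\langle a-b,(u-v)^+\rangle\ge0\quad\text{whenever }a\in Au,\ b\in Av.$$
Suppose that this holds and that
$$\langle\nabla f(u)-\nabla f(v),(u-v)^+\rangle>0\quad\text{unless }u\le v.\tag{4}$$
Then each $R_\lambda$ is order preserving. Indeed, if $\eta\le\eta'$, $u=R_\lambda\eta$ and $v=R_\lambda\eta'$, then the left-hand side of (4) is at most $\langle\eta-\eta',(u-v)^+\rangle\le0$.

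### 2.4. The length of a curve relative to a set.

Let $Z\subset X^*$ be bounded, closed and convex, with $0\in Z$. Its support function
$$|h|_Z=\max_{\sigma\in Z}\langle\sigma,h\rangle$$
is nonnegative, sublinear and continuous. Its subdifferential at $h$ consists of those $\sigma\in Z$ at which the maximum is attained. For a family $w=\{w_\lambda\}$ in $X$, not necessarily continuous, and an interval $I\subset(0,+\infty]$, we define
$$\ell_Z(w;I)=\sup\sum_{i=1}^n|w_{\mu_i}-w_{\mu_{i-1}}|_Z ,$$
the supremum being taken over all finite chains $\mu_0<\dots<\mu_n$ in $I$. If $Z$ is the ball of radius $\delta$ about the origin, this is $\delta$ times the usual length.

For a closed convex generating cone $K$, let
$$Z_\delta=\{\sigma\in K^*\mid\|\sigma\|\le\delta\}.$$
By the Hahn–Banach theorem, $|h|_{Z_\delta}=\delta\operatorname{dist}(h,-K)$. The distance is attained, so $\|h+k\|=\delta^{-1}|h|_{Z_\delta}$ for some $k\in K$. Taking a majorant of $h+k$, we see that each $h\in X$ admits an element $e$ with
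$$e\in K,\qquad h\le e,\qquad\|e\|\le\kappa\delta^{-1}|h|_{Z_\delta}.\tag{5}$$

## 3. A Finite Length Theorem and an Order Convergence Theorem

Our first theorem needs nothing beyond the standing assumptions.

**Theorem 3.1.** *Let $Z\subset X^*$ be a bounded closed convex set containing $0$, and let $\tau\in(0,+\infty]$. For $0<\lambda<+\infty$, put*
$$E_\lambda=\{u\in R_\lambda(\xi+Z)\mid D_f(u,x)\le D_f(z,x)\}.$$
*Then there is a family $\{w_\lambda\}_{0<\lambda\le\tau}$ with $w_\tau=x_\tau$ which has the following properties.*

(i) *For each finite $\lambda\le\tau$, the point $w_\lambda$ belongs to the weak closure of $E_\lambda$.*

(ii) *For each $\lambda\le\tau$,*
$$D_f(w_\lambda,x)+\ell_Z(w;[\lambda,\tau])\le D_f(x_\tau,x).\tag{6}$$

(iii) *If $\tau=+\infty$, then $w_\lambda\to z$ strongly and $\ell_Z(w;[\lambda,+\infty])\to0$ as $\lambda\to+\infty$.*

**Proof.** We divide the proof into three claims.

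*Claim 1: Given $\tau=\lambda_0>\lambda_1>\dots>\lambda_n>0$, there are points $u_0=x_\tau$ and $u_k\in E_{\lambda_k}$ such that*
$$F(u_k)+|u_{k-1}-u_k|_Z\le F(u_{k-1}),\qquad k=1,\dots,n.\tag{7}$$

Put $\sigma_0=0$. Once $u_{k-1}$ is known, apply Lemma 2.2 to $G(u)=F(u)+|u_{k-1}-u|_Z$. This gives $u_k\in X$ and $\sigma_k\in Z$ with
$$0\in\nabla F(u_k)-\sigma_k+\lambda_kAu_k,\qquad\langle\sigma_k,u_{k-1}-u_k\rangle=|u_{k-1}-u_k|_Z.\tag{8}$$
In particular, $u_k=R_{\lambda_k}(\xi+\sigma_k)$. Set
$$t_k=1/\lambda_k,\qquad\eta_k=\nabla F(u_k)-\sigma_k,$$
with $t_0=0$ if $\tau=+\infty$. Then $-t_k\eta_k\in Au_k$ for all $k$, including $k=0$.

Fix $k\ge1$ and let $h=u_k-u_{k-1}$. Since $\sigma_{k-1}\in Z$, the second relation in (8) gives $\langle\sigma_k,h\rangle\le\langle\sigma_{k-1},h\rangle$. Together with the monotonicity of $\nabla F$, this yields
$$\langle\eta_{k-1},h\rangle\le\langle\eta_k,h\rangle .$$
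Using the monotonicity of $A$ and then this inequality, we get
$$t_k\langle\eta_k,h\rangle\le t_{k-1}\langle\eta_{k-1},h\rangle\le t_{k-1}\langle\eta_k,h\rangle .$$
As $t_k>t_{k-1}$, it follows that $\langle\eta_k,h\rangle\le0$. Therefore
$$F(u_k)-F(u_{k-1})\le\langle\nabla F(u_k),h\rangle\le\langle\sigma_k,h\rangle=-|u_{k-1}-u_k|_Z ,$$
which is (7). By (7) and (2), we have $F(u_k)\le F(x_\tau)\le F(z)$, so $u_k\in E_{\lambda_k}$.

*Claim 2: There is a family with $w_\tau=x_\tau$ which satisfies (i) and (ii).*

Give $B=\{u\mid F(u)\le F(z)\}$ the weak topology. The product space $B^{(0,\tau]}$ is compact. For a finite set $\Lambda\subset(0,\tau]$ containing $\tau$, let $\mathcal W_\Lambda$ consist of all $w\in B^{(0,\tau]}$ such that $w_\tau=x_\tau$, the point $w_\lambda$ lies in the weak closure of $E_\lambda$ for each finite $\lambda\in\Lambda$, and
$$F(w_{\mu_0})+\sum_{i=1}^j|w_{\mu_i}-w_{\mu_{i-1}}|_Z\le F(x_\tau)\tag{9}$$
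for every chain $\mu_0<\dots<\mu_j$ in $\Lambda$.

The set $\mathcal W_\Lambda$ is closed, because $F$ and $|\cdot|_Z$ are weakly lower semicontinuous. To see that it is nonempty, use the points of Claim 1 on $\Lambda$ and the value $z$ elsewhere. Inequality (9) then follows by summing (7), since $|\cdot|_Z$ is nonnegative and subadditive.

The sets $\mathcal W_\Lambda$ decrease as $\Lambda$ increases, so they have a common element $w$. It satisfies (i). It also satisfies (6), because adding the initial point $\lambda$ to a chain in $[\lambda,\tau]$ does not decrease the corresponding sum.

*Claim 3: Property (iii) holds.*

Let $\lambda_n\to+\infty$ and $u_n=R_{\lambda_n}(\xi+\sigma_n)\in E_{\lambda_n}$, with $\sigma_n\in Z$. The sequences $\{u_n\}$, $\{\nabla F(u_n)\}$ and $\{\sigma_n\}$ are bounded. Hence
$$Au_n\ni\lambda_n^{-1}\bigl(\sigma_n-\nabla F(u_n)\bigr)\to0,$$
and all weak subsequential limits of $\{u_n\}$ are zeroes of $A$. By Lemma 2.1, $u_n\to z$. Thus
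$$r(\lambda):=\sup_{u\in E_\lambda}\|u-z\|\to0\quad\text{as }\lambda\to+\infty .$$
Closed balls are weakly closed, so (i) gives $\|w_\lambda-z\|\le r(\lambda)$. Finally, by (6),
$$\ell_Z(w;[\lambda,+\infty])\le F(z)-F(w_\lambda)\to0 .$$
This completes the proof. $\square$

We now restrict the perturbations to the dual cone. The curve $w$ then lies above the resolvents, and (6) says that it is nearly decreasing.

**Theorem 3.2.** *Let $K$ be a closed convex generating cone in $X$, and assume that the comparison principle (3) holds at $x$ for $K$.*

(a) *For each $\tau\in(0,+\infty]$, there is $m_\tau\in X$ such that*
$$x_\lambda\le m_\tau\quad(0<\lambda\le\tau),\qquad D_f(m_\tau,x)\le D_f(x_\tau,x).\tag{10}$$

(b) *There are $e\in K$ and a function $\varepsilon:(0,+\infty)\to(0,1]$, tending to $0$ both at $0$ and at $+\infty$, such that*
$$x_\lambda-z\le\varepsilon(\lambda)e\quad(\lambda\ge1),\qquad x_\lambda-x_0\le\varepsilon(\lambda)e\quad(\lambda<1).$$

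(c) *If the comparison principle also holds at $x$ for $-K$, then $e$ and $\varepsilon$ can be chosen so that*
$$\pm(x_\lambda-z)\le\varepsilon(\lambda)e\quad(\lambda\ge1),\qquad\pm(x_\lambda-x_0)\le\varepsilon(\lambda)e\quad(\lambda<1).\tag{11}$$

*In particular, all three assertions hold if the protoresolvents $R_\lambda$ are order preserving.*

**Proof.** *Claim 1: Let $w$ be the family given by Theorem 3.1 for $Z=Z_\delta$ and $\tau$. If $0<\lambda<\nu\le\tau$, then there is $g\in K$ with*
$$x_\mu\le w_\mu\le w_\lambda+g\quad(\lambda\le\mu\le\nu),\qquad\|g\|\le\kappa\delta^{-1}\ell_{Z_\delta}(w;[\lambda,\nu]).\tag{12}$$

For finite $\mu$, the weakly closed set $x_\mu+K$ contains $E_\mu$ by (3), and hence contains $w_\mu$. For $\mu=+\infty$ we have $w_\mu=x_\mu$. This proves the first inequality.

Let $r$ be the bound for $\|g\|$ in (12), and consider the weakly compact sets
$$C_\mu=\{g\in K\mid\|g\|\le r,\ w_\mu\le w_\lambda+g\},\qquad\lambda\le\mu\le\nu .$$
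Given $\lambda=\mu_0<\dots<\mu_n\le\nu$, use (5) to choose $g_i\in K$ with
$$w_{\mu_i}-w_{\mu_{i-1}}\le g_i,\qquad\|g_i\|\le\kappa\delta^{-1}|w_{\mu_i}-w_{\mu_{i-1}}|_{Z_\delta}.$$
Then $g_1+\dots+g_n$ belongs to every $C_{\mu_i}$. So the sets $C_\mu$ have the finite intersection property, and any common element satisfies (12).

*Claim 2: Assertion (a) holds with $m_\tau\in\operatorname{cl}(\operatorname{dom}A)$.*

For large $n$, apply Claim 1 with $\delta=n$, $\lambda=1/n$ and $\nu=\tau$, and denote the corresponding $w_{1/n}$ and $g$ by $v_n$ and $g_n$. By (6) and (12),
$$x_\mu\le v_n+g_n\quad(1/n\le\mu\le\tau),\qquad\|g_n\|\le\kappa F(x_\tau)/n .$$
By Theorem 3.1, the points $v_n$ belong to the weakly compact set
$$\{u\in\operatorname{cl}(\operatorname{dom}A)\mid F(u)\le F(x_\tau)\}.$$
Since $K$ is weakly closed, any weak subsequential limit of $\{v_n\}$ can serve as $m_\tau$.

*Claim 3: There are $d_\lambda,d'_\lambda\in K$ such that*
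$$x_\mu-z\le d_\lambda\quad(\mu\ge\lambda),\qquad x_\mu-x_0\le d'_\lambda\quad(\mu\le\lambda),$$
*where $\|d_\lambda\|\to0$ as $\lambda\to+\infty$ and $\|d'_\lambda\|\to0$ as $\lambda\to0$.*

Apply Claim 1 with $\delta=1$ and $\nu=\tau=+\infty$, and put $d_\lambda=w_\lambda+g-z$. The case $\mu=+\infty$ of (12) shows that $d_\lambda\in K$, and Theorem 3.1(iii) shows that $\|d_\lambda\|\to0$.

Next, put $d'_\lambda=m_\lambda-x_0$. This element belongs to $K$ because $x_\mu\to x_0$ as $\mu\to0$. By Claim 2, (2) and Lemma 2.1, we have $m_\lambda\to x_0$ as $\lambda\to0$.

*Claim 4: Assertions (b) and (c) hold.*

Choose $1=\lambda_0<\lambda_1<\cdots$ tending to $+\infty$ such that $\|d_{\lambda_n}\|\le4^{-n}$ for $n\ge1$. Let
$$e'=\sum_{n\ge0}2^nd_{\lambda_n}\in K .$$
For $\lambda_n\le\lambda<\lambda_{n+1}$, we have $x_\lambda-z\le d_{\lambda_n}\le2^{-n}e'$, and we set $\varepsilon(\lambda)=2^{-n}$. The same construction with $d'_\lambda$ gives an element $e''\in K$ and defines $\varepsilon$ on $(0,1)$. Then (b) holds with $e=e'+e''$.

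For (c), apply (b) also to the generating cone $-K$. This bounds $z-x_\lambda$ and $x_0-x_\lambda$ from above in the same way. It remains to add the two elements of $K$ and to take the maximum of the two functions. $\square$

If $f$ is uniformly convex of power type, the same argument gives a bound on the oscillations of the net which depends on $A$ only through $D_f(z,x)$. For oscillation inequalities in classical ergodic theory, see [11].

**Proposition 3.3.** *Under the assumptions of Theorem 3.2, suppose that there are $c>0$ and $q\ge2$ such that*
$$\langle\nabla f(u)-\nabla f(v),u-v\rangle\ge c\|u-v\|^q\quad\text{whenever }F(u),F(v)\le F(z).$$
*Then for any $0<\lambda_0<\dots<\lambda_J<+\infty$, there are $e_1,\dots,e_J\in K$ with*
$$x_\mu-x_{\lambda_{j-1}}\le e_j\quad(\lambda_{j-1}\le\mu\le\lambda_j),\qquad\frac1J\sum_{j=1}^J\|e_j\|\le2\left(\frac{\kappa D_f(z,x)}{cJ}\right)^{1/q}.$$

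**Proof.** If $F(z)=0$, the net is constant. Otherwise let $t=(\kappa F(z)/(cJ))^{1/q}$ and $\delta=ct^{q-1}$, and take the family $w$ of Theorem 3.1 for $Z_\delta$ and $\tau=+\infty$. If $u=R_\lambda(\xi+\sigma)\in E_\lambda$ with $\sigma\in Z_\delta$, then the monotonicity of $A$ gives
$$c\|u-x_\lambda\|^q\le\langle\sigma,u-x_\lambda\rangle\le\delta\|u-x_\lambda\| .$$
Hence $\|w_\lambda-x_\lambda\|\le t$. Let $g_j$ be given by (12) for the interval $[\lambda_{j-1},\lambda_j]$, and put $e_j=w_{\lambda_{j-1}}-x_{\lambda_{j-1}}+g_j$. The order relations follow from (12). By (6),
$$\sum_{j=1}^J\|e_j\|\le Jt+\kappa F(z)/\delta=2Jt .\qquad\square$$

## 4. Consequences of the Order Convergence Theorem

We begin with Lebesgue spaces. Suprema of families of functions are understood in the lattice sense.

**Corollary 4.1.** *Let $X=L^p(\Omega)$, where $\Omega$ is a $\sigma$-finite measure space and $1<p<\infty$, and let $f=\frac1p\|\cdot\|_p^p$. Let $A:X\to2^{X^*}$ be a maximal monotone operator with a zero whose resolvents $\operatorname{Res}^f_{\lambda A}$ are order preserving; this holds if $A$ is T-monotone. Then, for each $x\in X$, we have $x_{\lambda_n}\to z$ almost everywhere whenever $\lambda_n\to+\infty$, and $x_{\lambda_n}\to x_0$ almost everywhere whenever $\lambda_n\to0$. Moreover,*
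$$D_f\Bigl(x\vee\sup_{0<\lambda\le\tau}x_\lambda,\;x\Bigr)\le D_f(x_\tau,x),\qquad0<\tau\le+\infty .\tag{13}$$
*If $0\in A(0)$, then*
$$\Bigl\|\sup_{\lambda>0}x_\lambda^+\Bigr\|_p\le p^{1/(p-1)}\|x\|_p ,\tag{14}$$
*and no smaller constant is valid for all such $\Omega$, $A$ and $x$.*

**Proof.** The gradient $\nabla f(u)=|u|^{p-2}u$ is an order isomorphism of $X$ onto $X^*$ and satisfies (4). Hence the protoresolvents are order preserving, and convergence follows from (11).

At each $\omega\in\Omega$, the integrand of $D_f(u,x)$ is a nonnegative convex function of $u(\omega)$ which vanishes at $x(\omega)$. The first argument on the left of (13) lies between $x$ and $x\vee m_\tau$. Thus (13) follows from (10).

If $0\in A(0)$, then $F(m_\infty)\le F(z)\le F(0)$. This means that
$$\tfrac1p\|m_\infty\|_p^p\le\langle\xi,m_\infty\rangle\le\|x\|_p^{p-1}\|m_\infty\|_p ,$$
which gives (14).

To prove sharpness, let $\Omega=\{1,\dots,n\}$ with the counting measure, let $x\ge0$, and take $A=\nabla\varphi$, where
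$$\varphi(u)=\sum_{i=1}^{n-1}t^{2i}\bigl(u(i)-u(i+1)\bigr)^2,\qquad t>0 .$$
This operator is T-monotone, and $x_\lambda$ minimizes $F+\lambda\varphi$. Fix $k\le n$, put $\lambda=t^{1-2k}$ and let $t\to0$. The coefficients of $\lambda\varphi$ tend to $+\infty$ for $i<k$ and to $0$ for $i\ge k$. Hence $x_\lambda$ tends to the minimizer $u$ of $F$ subject to $u(1)=\dots=u(k)$. This minimizer satisfies
$$u(k)^{p-1}=\frac1k\sum_{i\le k}x(i)^{p-1}.$$
Write $p'=p/(p-1)$ and $y_i=x(i)^{p-1}$. If (14) held with a constant $C$, we would obtain
$$\sum_{k\le n}\Bigl(\frac1k\sum_{i\le k}y_i\Bigr)^{p'}\le C^p\sum_{i\le n}y_i^{p'}$$
for all $n$ and all $y\ge0$. This is Hardy's inequality, whose best constant is $p^{p'}$. Therefore $C\ge p^{1/(p-1)}$. $\square$

The norm in Theorem 3.2 need not be a lattice norm. This allows us to work in Sobolev spaces, where the exceptional set has capacity zero.

**Corollary 4.2.** *Let $\Omega\subset\mathbb R^N$ be bounded and open, let $1<p<\infty$, and let $A$ be a maximal monotone and T-monotone operator from $W_0^{1,p}(\Omega)$ into its dual which has a zero. Given $\xi\in W^{-1,p'}(\Omega)$, let $u_\lambda\in W_0^{1,p}(\Omega)$ solve*
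$$-\operatorname{div}\bigl(|\nabla u_\lambda|^{p-2}\nabla u_\lambda\bigr)+\lambda Au_\lambda\ni\xi ,$$
*and let $z$ minimize $\frac1p\int_\Omega|\nabla u|^p-\langle\xi,u\rangle$ on $A^{-1}(0)$. If $\lambda_n\to+\infty$, then the quasicontinuous representatives of $u_{\lambda_n}$ converge to that of $z$ outside a set of $p$-capacity zero.*

**Proof.** Take $f(u)=\frac1p\int_\Omega|\nabla u|^p$. Its gradient is surjective and satisfies (4), and the cone of nonnegative functions is closed and generating. By (11), there is $e\in W_0^{1,p}(\Omega)$ such that $|u_{\lambda_n}-z|\le\varepsilon(\lambda_n)e$ almost everywhere for all large $n$. An inequality between quasicontinuous functions which holds almost everywhere holds quasi-everywhere, and the quasicontinuous representative of $e$ is finite quasi-everywhere [10, Chapter 4]. $\square$

For $p\ge2$, an example is the large drift problem, in which $Au=b\cdot\nabla u$ for a bounded divergence-free field $b$. This operator is skew, and its zeroes are the first integrals of $b$ in $W_0^{1,p}(\Omega)$.

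In the next application the space is not a lattice at all. Let $\mathcal M$ be a von Neumann algebra with a normal semifinite faithful trace $\operatorname{tr}$. The self-adjoint part $L^2_{sa}(\mathcal M)$ of $L^2(\mathcal M)$ is a real Hilbert space whose positive cone is self-dual and generating. A net $\{y_\lambda\}$ tends to $0$ *bilaterally almost uniformly* if, for each $\eta>0$, there is a projection $P\in\mathcal M$ with $\operatorname{tr}(1-P)<\eta$ and $\|Py_\lambda P\|_\infty\to0$ (cf. [12]).

**Corollary 4.3.** *Let $A$ be a maximal monotone operator in $L^2_{sa}(\mathcal M)$ with a zero, and assume that the resolvents $(I+\lambda A)^{-1}$ are order preserving. Then, for each $x$, the net $x_\lambda=(I+\lambda A)^{-1}x$ has a majorant $m$ with*
$$\|m-x\|_2\le\operatorname{dist}\bigl(x,A^{-1}(0)\bigr),$$
*and it converges bilaterally almost uniformly, as $\lambda\to+\infty$, to the zero of $A$ nearest to $x$.*

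**Proof.** Apply Theorem 3.2 with $f=\frac12\|\cdot\|_2^2$. The first assertion is (10). Let $e$ be as in (11), and let $P$ be its spectral projection for $[0,t]$. Then
$$\operatorname{tr}(1-P)\le\|e\|_2^2/t^2,\qquad\|P(x_\lambda-z)P\|_\infty\le t\,\varepsilon(\lambda)\quad(\lambda\ge1).$$
It remains to take $t$ large. $\square$

The corollary applies to $A=I-T$ for every order preserving nonexpansive mapping $T$ of $L^2_{sa}(\mathcal M)$ which has a fixed point. Indeed, $x_\lambda$ is then obtained by iterating the strict contraction $u\mapsto(x+\lambda Tu)/(1+\lambda)$, which is order preserving in both $x$ and $u$.

## 5. An Extension to Resolvents which Do Not Preserve Order

The comparison principle cannot simply be omitted. By Menshov's theorem (see [14]), there are an orthonormal system $\{\phi_n\}$ in $L^2[0,1]$ and a sequence $\{c_n\}\in\ell^2$ such that $\sum c_n\phi_n$ diverges almost everywhere. Let $x$ be the sum of this series in $L^2$, let $f=\frac12\|\cdot\|^2$, and put
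$$A=\sum_n4^{-n^2}\langle\cdot,\phi_n\rangle\phi_n,\qquad\lambda_k=4^{k^2+k}.$$
Then
$$\Bigl\|x_{\lambda_k}-\sum_{n>k}c_n\phi_n\Bigr\|\le4^{-k}\|x\| ,$$
so $\{x_{\lambda_k}\}$ diverges almost everywhere. In particular, this resolvent curve has infinite length.

Theorem 3.1 shows, however, that order may be replaced by stability under bounded perturbations. To cover systems, and derivatives of solutions, we observe the resolvents through a bounded linear operator $\Gamma:X\to L^1(\Omega;\mathbb R^N)$, where $\Omega$ is a $\sigma$-finite measure space.

**Theorem 5.1.** *Let $\delta>0$, and let $b:\Omega\to[0,+\infty]$ be a measurable function such that*
$$|\Gamma R_\lambda(\xi+\Gamma^*\phi)-\Gamma x_\lambda|\le b\quad\text{almost everywhere}\tag{15}$$
*whenever $\lambda>0$, $\|\phi\|_\infty\le\delta$ and $\xi+\Gamma^*\phi\in\operatorname{dom}R_\lambda$. Let $\lambda_n$ increase to $+\infty$, and put $y_n=\Gamma x_{\lambda_n}$. Then*
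$$\limsup_{n\to\infty}|y_n-\Gamma z|\le b\quad\text{almost everywhere}.\tag{16}$$
*Furthermore, for $t>0$, let $N_t(\omega)$ be the supremum of the integers $k\ge0$ for which there are indices $n_1<n_1'\le n_2<\dots\le n_k<n_k'$ with $|y_{n_i'}(\omega)-y_{n_i}(\omega)|\ge2b(\omega)+t$ for all $i$. Then*
$$\int_\Omega N_t\le\frac{D_f(z,x)}{\delta t}.\tag{17}$$

**Proof.** The set $Z=\{\Gamma^*\phi\mid\|\phi\|_\infty\le\delta\}$ is convex and weak$^*$ compact, and $|h|_Z=\delta\|\Gamma h\|_1$. Let $w$ be given by Theorem 3.1 with $\tau=+\infty$.

The set of all $u\in X$ with $|\Gamma u-\Gamma x_\lambda|\le b$ almost everywhere is convex and closed, hence weakly closed. By (15) it contains $E_\lambda$. Thus $v_n=\Gamma w_{\lambda_n}$ satisfies $|v_n-y_n|\le b$ almost everywhere.

By (6), the function $V=\sum_n|v_{n+1}-v_n|$ has integral at most $D_f(z,x)/\delta$. Hence $\{v_n\}$ converges almost everywhere. Its limit is $\Gamma z$ by Theorem 3.1(iii), and (16) follows. Each jump counted by $N_t$ forces $|v_{n_i'}-v_{n_i}|\ge t$. Therefore $tN_t\le V$ almost everywhere, which gives (17). $\square$

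Consequently, if (15) holds for a sequence of pairs $(\delta_j,b_j)$, then $y_n\to\Gamma z$ almost everywhere on the set where $\inf_jb_j=0$.

Suppose, for example, that $\Omega$ has finite measure, $X=L^2(\Omega)$, $f=\frac12\|\cdot\|^2$, $\Gamma$ is the inclusion and $A$ is linear. We may then take $b=\delta L$, where $L$ is the supremum of the Lebesgue functions of the resolvents, and we obtain convergence almost everywhere on $\{L<+\infty\}$. Theorem 5.1 is thus a nonlinear counterpart of Kaczmarz's theorem [13] on orthogonal expansions with bounded Lebesgue functions.

The same argument yields a noncommutative result which requires no positivity.

**Proposition 5.2.** *Let $\mathcal M$ be a von Neumann algebra with a normal faithful finite trace, and let $A$ be a maximal monotone operator in $L^2_{sa}(\mathcal M)$ with a zero. Put $R_\lambda=(I+\lambda A)^{-1}$, and assume that, for a given $x$,*
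$$\beta(\delta):=\sup\bigl\{\|R_\lambda(x+\sigma)-R_\lambda x\|_\infty\bigm|\lambda>0,\ \sigma=\sigma^*,\ \|\sigma\|_\infty\le\delta\bigr\}\to0\quad\text{as }\delta\to0 .$$
*If $\lambda_n$ increases to $+\infty$, then $R_{\lambda_n}x$ converges bilaterally almost uniformly to the zero $z$ of $A$ nearest to $x$.*

**Proof.** Fix $\delta$ with $\beta(\delta)<+\infty$. Balls of the operator norm are bounded, closed and convex in $L^2_{sa}(\mathcal M)$. Apply Theorem 3.1 with $\tau=+\infty$ and with $Z$ the operator norm ball of radius $\delta$. Then $|h|_Z=\delta\|h\|_1$, and (i) gives $\|w_\lambda-x_\lambda\|_\infty\le\beta(\delta)$.

By (6), for each $j$ the series
$$d=\beta(\delta)1+\sum_{k\ge j}|w_{\lambda_{k+1}}-w_{\lambda_k}|$$
converges in $L^1(\mathcal M)$. Since $w_{\lambda_k}\to z$, we have $\pm(x_{\lambda_n}-z)\le d$ for all $n\ge j$. Choosing first $\delta$ small and then $j$ large, we can make $\|d\|_1$ as small as we please.

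Summing such elements as in Claim 4 of the proof of Theorem 3.2, we obtain a positive $e\in L^1(\mathcal M)$ and numbers $\varepsilon_n\to0$ such that $\pm(x_{\lambda_n}-z)\le\varepsilon_ne$ for all large $n$. The spectral projection $P$ of $e$ for $[0,t]$ then satisfies $\operatorname{tr}(1-P)\le\|e\|_1/t$ and $\|P(x_{\lambda_n}-z)P\|_\infty\le t\varepsilon_n$ for these $n$. $\square$

## References

[1] M. A. Akcoglu: A pointwise ergodic theorem in $L_p$-spaces, Canad. J. Math. 27 (1975) 1075–1082.

[2] C. D. Aliprantis, R. Tourky: Cones and Duality, Amer. Math. Soc., Providence (2007).

[3] T. Andô, I. Amemiya: Almost everywhere convergence of prediction sequence in $L_p$ ($1<p<\infty$), Z. Wahrsch. Verw. Gebiete 4 (1965) 113–120.

[4] H. H. Bauschke, J. M. Borwein, P. L. Combettes: Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces, Commun. Contemp. Math. 3 (2001) 615–647.

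[5] H. H. Bauschke, J. M. Borwein, P. L. Combettes: Bregman monotone optimization algorithms, SIAM J. Control Optim. 42 (2003) 596–636.

[6] H. Brezis, G. Stampacchia: Sur la régularité de la solution d'inéquations elliptiques, Bull. Soc. Math. France 96 (1968) 153–180.

[7] R. E. Bruck: A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space, J. Math. Anal. Appl. 48 (1974) 114–126.

[8] D. Butnariu, A. N. Iusem, E. Resmerita: Total convexity for powers of the norm in uniformly convex Banach spaces, J. Convex Analysis 7 (2000) 319–334.

[9] D. Butnariu, S. Reich, S. Sabach: A strong convergence theorem for resolvents of monotone operators, J. Convex Analysis 17 (2010) 991–1006.

[10] J. Heinonen, T. Kilpeläinen, O. Martio: Nonlinear Potential Theory of Degenerate Elliptic Equations, Oxford University Press, Oxford (1993).

[11] R. L. Jones, R. Kaufman, J. M. Rosenblatt, M. Wierdl: Oscillation in ergodic theory, Ergodic Theory Dynam. Systems 18 (1998) 889–935.

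[12] M. Junge, Q. Xu: Noncommutative maximal ergodic theorems, J. Amer. Math. Soc. 20 (2007) 385–439.

[13] S. Kaczmarz: Sur la convergence et la sommabilité des développements orthogonaux, Studia Math. 1 (1929) 87–121.

[14] B. S. Kashin, A. A. Saakyan: Orthogonal Series, Amer. Math. Soc., Providence (1989).

[15] K. Kido: Strong convergence of resolvents of monotone operators in Banach spaces, Proc. Amer. Math. Soc. 103 (1988) 755–758.

[16] U. Krengel: An example concerning the nonlinear pointwise ergodic theorem, Israel J. Math. 58 (1987) 193–197.

[17] M. Lin, R. Wittmann: Pointwise ergodic theorems for certain order preserving mappings in $L^1$, in: Almost Everywhere Convergence II, Academic Press, Boston (1991) 191–207.

[18] A. Mielke, T. Roubíček: Rate-Independent Systems: Theory and Application, Springer, New York (2015).

[19] M. Mirek, E. M. Stein, P. Zorin-Kranich: Jump inequalities via real interpolation, Math. Ann. 376 (2020) 797–819.

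[20] G. Pisier, Q. Xu: The strong $p$-variation of martingales and orthogonal series, Probab. Theory Related Fields 77 (1988) 497–514.

[21] S. Reich: Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980) 287–292.

[22] R. T. Rockafellar: On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc. 149 (1970) 75–88.

[23] R. T. Rockafellar: On the virtual convexity of the domain and range of a nonlinear maximal monotone operator, Math. Ann. 185 (1970) 81–90.

[24] R. Wittmann: Hopf's ergodic theorem for nonlinear operators, Math. Ann. 289 (1991) 239–253.

[25] T. Yoshimoto: On the nonlinear ratio ergodic theorem for order preserving operators in Lebesgue space, RIMS Kôkyûroku 1544, Kyoto University.

[26] Akcoglu's maximal ergodic theorem on non-commutative $L_p$-spaces, preprint, arXiv:2612.15450 (2026).
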